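# DMC for Inference: A Cube-Root Law for Linear Layers with Preprocessed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained network applies the same weights to a great many inputs. This paper asks how small the data movement complexity (DMC) of doing so can be. We consider exact straight-line programs and generic weights. We extend the DMC model so that a program may preprocess the weights offline and fetch any preprocessed number at a price $\lambda$.

There are three main results. First, for $1\le\lambda\le d$, the least amortized cost of a $d\times d$ layer is $\lambda^{1/3}d^{5/3+o(1)}$ per token, reached at batch size about $\lambda^{2/3}d^{1/3}$. Second, for $1\le\lambda\le ck$, a layer of $k\times k$ convolutions with $c$ input and output channels on a large $n\times n$ image costs $(\lambda c^2k^2)^{1/3}+k\sqrt c$ per activation, up to a factor $c^{o(1)}\log n$. Finally, at $\lambda=1$, we express the exponent of the dense layer through the exponents of rectangular matrix multiplication, for every access cost $x^\beta$ with $0<\beta\le1$.

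## 1 Introduction

The weights of a deployed model stay fixed while billions of tokens pass through it. Almost any amount of offline work on the weights is therefore affordable, and the quantity that matters is the cost per token.

Ding et al. [1] analyze inference by *data movement complexity*, which charges $\sqrt x$ for an access at stack distance $x$. Their transformer analysis is dominated by multiplying $l$ tokens by a $d\times d$ weight matrix, at a cost of $d^3$ per token. They also use DMC to choose a batch size for convolution and a group size for attention. Each of their formulas describes one implementation. Recursive blocking already lowers $d^3$ to $O(d^2\log d)$ [3]. We ask where such improvements end.

Here is the intuition. Suppose that a layer has $P$ weights and that fetching one costs $\lambda$. If a batch holds $Z$ activations, each of them travels a distance of about $\sqrt Z$ and bears a share $\lambda P/Z$ of the fetches. The sum is smallest when both terms are about

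$$(\lambda P)^{1/3}.$$

This calculation proves neither bound. A program need not work in batches, and the arithmetic of classical multiplication can cost far more than both terms. We show that the cube root is nevertheless correct.

For exact straight-line programs and generic weights, we prove the following.

- **Dense layers.** An $m\times d$ layer with $1\le\lambda\le m\le d$ has amortized cost $d(\lambda m^2)^{1/3}$ per token, up to a factor $m^{o(1)}$ (Theorem 9). For a square layer, this ranges from $d^{5/3}$ at $\lambda=1$ to $d^2$ at $\lambda=d$.
- **Transformers.** If normalizations and activation functions are black boxes, the lower bound applies to every layer, however the layers are interleaved (Corollary 10).
- **Convolution.** Multi-channel convolution obeys the same law, with one additional term (Theorem 13).
- **Other memory geometries.** At $\lambda=1$, the optimal exponents determine, and are determined by, those of rectangular matrix multiplication (Theorem 14).

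The $d^{5/3}$ lower bound also holds for random one-bit weights and Boolean straight-line programs under LRU (Theorem 15).

The upper bounds need the dual exponent of matrix multiplication to be at least $1/3$. The bound available in 2023 was $0.321334$ [9], and the threshold was passed in 2026 [6]. The resulting algorithms have very large constants. Their role is to show that the lower bounds have the right exponents.

## 2 Background

A *program* is a sequence of instructions on locations that hold complex numbers. The instructions are:

- $u\gets v$, and $u\gets v\circ v'$ with $\circ\in\{+,-,\times,/\}$;
- $u\gets a$, where the *literal* $a$ is an algebraic number;
- $u\gets\mathrm{fetch}(\theta)$, where $\theta$ is any complex number.

The whole program, including every $\theta$, may depend on the weights in any way. It never divides by an identically zero value, and its outputs must be correct as rational functions of the inputs.

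Each input starts in a location of its own, each output is written to a location of its own, and other locations start at zero. The lower bounds also allow an instruction to deliver an input, once, into any location, or to emit an output from any location.

**Definition (DMC with fetch price $\lambda$).** A reuse at stack distance $x\ge1$ costs $\sqrt x$, as in [1, 2]. A first access costs 1, as in [5]. Each fetch costs an additional $\lambda\ge1$. The total is denoted $D$.

The fetch instruction is our addition to the model. It represents weights streamed from a separate store into locations of the program's choice. Ding et al. charge $P^{1.5}$ to load $P$ cold words, which corresponds to $\lambda=\sqrt P$. At $\lambda=1$, the weights are in effect compiled into the program.

Our upper bounds use LRU. Except for Theorem 15, our lower bounds hold for every stack algorithm [4]. They use only the fact that a location enters the top $Z$ positions of the stack only when it is accessed.

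Weights are *generic* if they are algebraically independent over $\mathbb Q$. Weights drawn from a joint density are generic with probability one.

Let $R(a,b,c)$ be the tensor rank over $\mathbb C$ of multiplying an $a\times b$ matrix by a $b\times c$ matrix, and let

$$\omega(\gamma)=\lim_{a\to\infty}\log_a R(a,a,\lceil a^\gamma\rceil).$$

It is standard that the limit exists, that the order of the three dimensions is immaterial, and that $\omega(\gamma)-\gamma$ is continuous and nonincreasing.

**Fact (Dual exponent).** We have $\omega(\gamma)=2$ for $0\le\gamma\le0.465$ [6], and indeed for $0\le\gamma\le1/2$ ([7]; see also [8, Theorem 1.2]).

Theorems 9 and 13 use only $\omega(1/3)=2$. Constants in upper bounds may depend on a fixed $\varepsilon>0$.

## 3 Data Movement Complexity Analyses

We prove one general lower bound, match it for dense layers and for convolution, and then vary the model.

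### 3.1 The Lower Bound

***Setup.*** An $N\times N$ matrix is *$\mu$-generic* if its entries come from an algebraically independent set, no entry occurs more than $\mu$ times, and the set can be ordered so that entries increase strictly along every row and column. A generic dense matrix is 1-generic.

A matrix is *well mixed* if every submatrix with at least $N/4$ rows and at least $N/4$ columns has rank at least $N/5$.

**Lemma 1 (Minors).** Every square submatrix of a $\mu$-generic matrix is nonsingular. In particular, the matrix is well mixed.

*Proof.* The bottom right entry of the submatrix is later in the order than all its other entries, so it occurs once. The determinant is linear in this entry, and its coefficient is a smaller minor. By induction the determinant is a nonzero integer polynomial in algebraically independent numbers. ∎

A program *contains $l$ products* if it has disjoint groups of inputs $x_1,\dots,x_l$ and disjoint groups of outputs $y_1,\dots,y_l$, each of size $N$, such that $\partial y_i/\partial x_j=0$ for $i\ne j$ and each $W_j=\partial y_j/\partial x_j$ is a constant $\mu$-generic matrix. It may have other inputs and outputs. We *mark* the $L=lN$ inputs in the groups.

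Rational points are Zariski dense, so there is a rational input at which no division by zero occurs. All values and derivatives below are taken at this input.

***Windows.*** An input *arrives* at the instruction that first accesses or delivers it. An output is *completed* at the instruction that last writes or emits it.

Fix a set of $L$ marked inputs and an integer $Z\ge1$. Cut the program into consecutive *windows*, closing a window as soon as $20Z$ marked inputs have arrived in it. An instruction accesses at most three locations, so a window has at most $22Z$ marked arrivals.

A *miss* is a reuse at stack distance greater than $Z$. Let window $w$ have $Q_w$ misses and $f_w$ fetches, and put $Q=\sum_wQ_w$.

A location is *inherited* by $w$ if it is accessed both in $w$ and earlier. Let $r_w$ count these locations. Let $\mathbb K_w$ be the field generated over $\overline{\mathbb Q}$ by their values at the start of $w$ and by the numbers fetched in $w$.

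**Lemma 2 (Window properties).**

- **(a)** $\sum_wr_w\le L/20+Q$, and $\operatorname{trdeg}\mathbb K_w\le f_w+Q_w+Z$.
- **(b)** The Jacobian of the outputs completed in $w$, with respect to the inputs that arrived before $w$, has rank at most $r_w$.
- **(c)** The derivative of a value read or written in $w$, with respect to an input that arrives in $w$, lies in $\mathbb K_w$.

*Proof.* An inherited location is either in the top $Z$ positions when $w$ starts, or its first access in $w$ is a miss. Thus $r_w\le Z+Q_w$. The first window inherits nothing, and at most $L/(20Z)$ windows follow it. Since $\mathbb K_w$ has $f_w+r_w$ generators, (a) follows.

Every value in $w$ is a function of the inherited values and the inputs arriving in $w$. Earlier inputs act only through the inherited values, which gives (b).

The inputs are rational, so all values in $w$ lie in $\mathbb K_w$. The inherited values do not depend on the inputs arriving in $w$. Differentiating one instruction at a time gives (c). ∎

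The proof of (c) also applies to the whole program taken as one window. Hence **a layer with $P$ generic weights needs at least $P$ fetches**.

***Local Products.*** A product is *local* to a window if more than half of its inputs arrive there and more than half of its outputs are completed there. The next lemma says that a program with few misses must, in effect, work in batches.

**Lemma 3 (Locality).** If a program contains $l$ products and $Q<L/20$, then at least $l/2$ products are local. Each window has fewer than $44Z/N$ local products, and at least $L/(88Z)$ windows have one.

*Proof.* Let $\rho_{wj}$ be the rank of the submatrix of $W_j$ whose rows are completed in $w$ and whose columns arrived before $w$. The Jacobian on the groups is block diagonal, so Lemma 2 gives

$$\sum_{w,j}\rho_{wj}\le\sum_wr_w<L/10.$$

We show that a product $j$ that is not local has $\sum_w\rho_{wj}\ge N/5$.

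Let $w$ be the first window by whose end more than $3N/4$ inputs of $j$ have arrived. At least $N/4$ of its inputs have not arrived when $w$ starts, and outputs completed earlier do not depend on them. Since $W_j$ is well mixed, fewer than $N/4$ outputs of $j$ are completed before $w$.

Suppose that at least $N/4$ outputs are completed after $w$. Their rows, restricted to the columns that arrived by the end of $w$, have rank at least $N/5$. Splitting these rows by window gives $\sum_{w'>w}\rho_{w'j}\ge N/5$.

Otherwise, more than $N/2$ outputs are completed in $w$. If at least $N/4$ inputs arrived before $w$, then $\rho_{wj}\ge N/5$. If not, more than $N/2$ inputs arrive in $w$, and $j$ is local.

Thus fewer than $l/2$ products are not local. A local product uses more than $N/2$ of the at most $22Z$ arrivals in its window, which gives the remaining claims. ∎

***Balancing the Two Costs.*** We now choose $Z$.

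**Lemma 4 (Accounting).** Let $1\le\lambda\le\sqrt P$, and suppose that all $L$ marked inputs arrive. Suppose that for every $Z\ge1$ with $Q<L/20$, at least $L/(88Z)$ windows have $\operatorname{trdeg}\mathbb K_w\ge P/4$. Then $D\ge L(\lambda P)^{1/3}/264$.

*Proof.* Put $\Delta=(\lambda P)^{1/3}$, so that $\lambda\le\Delta\le\sqrt P$. If $\Delta<3$, use $D\ge L$. Otherwise take $Z=\lfloor\Delta^2/8\rfloor$. A miss then costs at least $\sqrt{Z+1}>\Delta/3\ge\lambda/3$.

If $Q\ge L/20$, then $D\ge L\Delta/60$.

If $Q<L/20$, then by Lemma 2(a), at least $L/(11\Delta^2)$ windows have

$$f_w+Q_w\ge P/4-Z\ge P/8.$$

Each of these windows costs at least $\lambda P/24=\Delta^3/24$. ∎

**Theorem 5 (Cube-Root Lower Bound).** Suppose that a program contains $l$ products with $\mu$-generic matrices of order $N$. Let $P=N^2/\mu$ and $1\le\lambda\le\sqrt P$. Then

$$D\ \ge\ \frac{lN}{264}\,\max\left\{(\lambda P)^{1/3},\ \sqrt N\right\}.$$

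*Proof.* If product $j$ is local to $w$, then by Lemma 2(c), $\mathbb K_w$ contains a submatrix of $W_j$ with more than $N^2/4$ entries. At least $P/4$ of them are distinct, so $\operatorname{trdeg}\mathbb K_w\ge P/4$. Lemmas 3 and 4 give the first bound.

For the second bound, $D\ge L$ suffices if $N<44$. Otherwise take $Z=\lfloor N/44\rfloor$. No product can be local, so $Q\ge L/20$ by Lemma 3. Each miss costs at least $\sqrt{N/44}$. ∎

### 3.2 Dense Layers and Transformers

***Static Placement.*** It is easier to design a program with fixed addresses than with stack distances. Number the locations of a program fragment $1,2,\dots$. Its *static cost* is the sum, over its accesses, of the square root of the address [3].

Our programs are sequences of *rounds*. Every round accesses all of a common set of *scratch* locations, as well as some inputs and outputs. The next lemma uses the argument of Sleator and Tarjan [11].

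**Lemma 6 (Cost of a round).** Suppose that every round accesses at most $F$ locations. Under LRU, a round with static cost $S$ and $f$ fetches costs $O(S+F^{1.5}+\lambda f)$, not counting reuses of non-scratch locations last accessed in an earlier round.

*Proof.* First accesses cost at most $F$. The first access of the round to a previously used scratch location has distance at most $2F$, because the preceding round accessed it. These accesses cost $O(F^{1.5})$.

It remains to bound the reuses inside the round. Let $H_Z$ count its accesses to addresses above $Z$. The interval of a reuse at distance greater than $2Z$ contains at least $Z$ such accesses. The intervals of any one address are disjoint, so each of the $Z$ lowest addresses has at most $H_Z/Z$ such reuses. Higher addresses have at most $H_Z$ in all.

Thus at most $2H_Z$ reuses have distance greater than $2Z$. Summing over $Z=1,2,4,\dots$ bounds the cost by $O(S+\sum_Z\sqrt Z\,H_Z)=O(S)$. ∎

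We also use the classical recursive product of two $s\times s$ matrices, for $s$ a power of two [3]. It copies quadrants into buffers at lower addresses and makes eight recursive calls. It uses $O(s^2)$ addresses, and its static cost satisfies $C(s)\le8C(s/2)+O(s^3)$. Hence

$$C(s)=O(s^3\log 2s).\tag{1}$$

***Algorithm Setup.*** Fix $\varepsilon>0$. Since $\omega(1/3)=2$, there is an integer $a\ge2$ with $R:=R(a^3,a^3,a)\le a^{6+\varepsilon}$. Also $R\ge a^6$, the number of entries in the first factor. Write the corresponding bilinear algorithm as

$$(WX)_{uv}=\sum_{t=1}^R\zeta_{uvt}\,\phi_t(W)\,\psi_t(X),$$

where $\phi_t$ and $\psi_t$ are linear forms. Its coefficients solve a polynomial system over $\mathbb Q$, so by the Nullstellensatz we may take them to be algebraic. They are then literals. The identity remains valid when entries are replaced by blocks.

Level $i$ of the recursion multiplies a square weight matrix of order $a^{3i}s$ by $a^is$ vectors. It owns two buffers, $X_i$ and $Y_i$. The argument $W$ exists only offline.

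```
Apply(i, W):
    if i = 0:
        fetch the s × s matrix W into a fixed buffer
        Y_0 ← W X_0 by the classical recursion
    else:
        Y_i ← 0
        for t = 1 … R:
            X_{i-1} ← ψ_t(X_i)
            Apply(i-1, φ_t(W))
            add ζ_{uvt} Y_{i-1} to each block (u,v) of Y_i
```

**Lemma 7 (One batch).** Let $1\le\sigma\le d$. There is a batch size $b$ with $\sigma^{2/3}d^{1/3}\le b=O(\sigma^{2/3}d^{1/3})$ such that any fixed $d\times d$ matrix can be applied to $b$ vectors with $O(bd)$ addresses, $O(d^{2+\varepsilon})$ fetches, and static cost $O(\sigma d^{2+\varepsilon})$.

*Proof.* Let $s$ be the power of two in $[\sigma,2\sigma)$. Let $j\ge0$ be least with $d':=a^{3j}s\ge d$. Then $d'=O(d)$. Pad the matrix with zeros to order $d'$, and take $b=a^js=s^{2/3}d'^{1/3}$.

Place the buffers in order of level. Those of level $i$ have $a^{4i}s^2$ entries each and lie at addresses $O(a^{4i}s^2)$. Apart from its recursive calls, a call at level $i$ makes $O(a^{4i}s^2)$ accesses. Its static cost therefore satisfies

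$$T_i\le R\,T_{i-1}+O(a^{6i}s^3),\qquad T_0=O(s^3\log2s).$$

Since $R\ge a^6$, we get $T_j=O(R^js^3\log2d)$. There are $R^js^2$ fetches. Both claims now follow from $R^j\le(d'/s)^{2+\varepsilon/3}$. ∎

The shape $a^3\times a^3\times a$ is what makes this work. From one level to the next, the cost of moving a buffer grows by the factor $a^6$, and so does the number of weights.

***Non-Square Matrices.*** A wide matrix has no large square submatrix, so Theorem 5 is not enough. We use a different reason why a window must hold many weights: it has to know which combinations of its inputs it may discard.

**Lemma 8 (Wide matrices).** Let $W$ be a generic $m\times d$ matrix with $d\ge8m$, and let $1\le\lambda\le m$. Every program computing $Wx_1,\dots,Wx_l$ has $D\ge ld(\lambda m^2)^{1/3}/264$.

*Proof.* Mark all $L=ld$ inputs, and take any $Z$ with $Q<L/20$. Let $A_w$ be the set of inputs arriving in $w$. Let $E_w$ list the outputs completed in $w$, together with the contents, at the end of $w$, of the locations accessed both in $w$ and later. Each such location is inherited by the next window that accesses it. Hence

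$$\sum_w|E_w|\le lm+\sum_wr_w<L/4.$$

Call $w$ *rich* if $|A_w|>2|E_w|$. The other windows receive fewer than $L/2$ inputs, so at least $L/(44Z)$ windows are rich.

Let $w$ be rich, and let $U$ be the kernel of the Jacobian of $E_w$ with respect to $A_w$. Then $\dim U>|A_w|/2$. By Lemma 2(c), $U$ has a basis over $\mathbb K_w$. The outputs depend on $A_w$ only through $E_w$, so $W$ annihilates each token's part of each vector in $U$.

The dimension of $U$ is at most the sum of the dimensions of its projections to the tokens. So some token has $t$ inputs in $A_w$ and a projection of dimension $u>t/2$. This nonzero projection lies in the kernel of an $m\times t$ submatrix of $W$. Lemma 1 gives $u\le t-m$, whence $t>2m$ and $u>m$.

Every row of $W$ thus satisfies $u$ independent linear equations over $\mathbb K_w$. The field $\mathbb K_w(W)$ is therefore generated over $\mathbb K_w$ by $m(d-u)$ elements. Its transcendence degree over $\mathbb Q$ is at least $md$, so $\operatorname{trdeg}\mathbb K_w\ge mu>m^2$. Apply Lemma 4 with $P=m^2$. ∎

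**Theorem 9 (DMC of a Dense Layer).** Let $W$ be a generic $m\times d$ matrix, let $1\le\lambda\le m\le d$, and let $l\ge1$. Put

$$B=\lambda md+ld\,(\lambda m^2)^{1/3}.$$

Every program computing $Wx_1,\dots,Wx_l$ has $D=\Omega(B)$. For every $\varepsilon>0$, some program has $D=O(Bm^\varepsilon)$ under LRU.

*Proof.* At least $md$ fetches are needed, which gives the first term. The second follows from Lemma 8 if $d\ge8m$. Otherwise it follows from Theorem 5, applied to $m$ columns of $W$.

For the upper bound, cut $W$ into $\lceil d/m\rceil$ square blocks. Cut the tokens into batches of the size $b$ given by Lemma 7 for order $m$ and $\sigma=\lambda$. Pad both with zeros.

A round handles one block for one batch. It copies the inputs to scratch, applies the block, and adds the result to a scratch accumulator. The first round of a batch clears the accumulator, and the last copies it to the outputs.

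Rounds share only scratch locations. We have $F=O(bm)$, so $F^{1.5}=O(\lambda m^2)$. By Lemmas 6 and 7, a round costs $O(\lambda m^{2+\varepsilon})$. There are at most $(1+l/b)(2d/m)$ rounds, and $b\ge\lambda^{2/3}m^{1/3}$. ∎

***Batch Size.*** The two terms of $B$ meet at $l=\lambda^{2/3}m^{1/3}$. Up to the factor $m^\varepsilon$, batching lowers the optimal cost per token until this size and has no further effect beyond it.

***Forward Pass.*** Consider a transformer in which the first feed-forward matrix of each layer lies between a normalization and an activation function, as in [1]. Treat these two operations as *black boxes*: the program emits their arguments, receives their results as new inputs, and must be correct whatever results it receives.

**Corollary 10 (Transformer).** Suppose that each of $n$ layers has a generic first feed-forward matrix with $d$ columns and at least $d$ rows, and that $1\le\lambda\le d$. With these black boxes, and any others, a forward pass on $l$ tokens has

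$$D\ge n\,l\,\lambda^{1/3}d^{5/3}/264.$$

*Proof.* For each layer and token, take the $d$ results of the normalization as an input group and $d$ arguments of the activation function as an output group. The program contains $nl$ products with 1-generic matrices. Apply Theorem 5. ∎

***Grouped Query Attention.*** With group size $q\ge2$, the key and value projections together form a $(2d/q)\times d$ matrix. For $\lambda\le2d/q$ and $l\ge d$, Theorem 9 puts the optimal cost of these projections at

$$\lambda^{1/3}\,d^{5/3}\,q^{-2/3}$$

per token, up to $d^\varepsilon$. The cold-miss term derived in [1] falls as $1/q$. Once the batch size is optimized as well, the gain from grouping is $q^{2/3}$.

### 3.3 Convolution

***Setup.*** The input is an $n\times n$ image with pixels $X(\mathbf p)\in\mathbb C^c$, where $n\ge2k$. Intervals below are sets of integers. The layer has a $c\times c$ weight matrix $W_{\mathbf v}$ for each $\mathbf v\in[0,k)^2$, and it computes

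$$Y(\mathbf q)=\sum_{\mathbf v}W_{\mathbf v}\,X(\mathbf q+\mathbf v),\qquad\mathbf q\in[0,n-k]^2.$$

The $P=c^2k^2$ weights are generic, and $1\le\lambda\le ck$. Put

$$\Delta=(\lambda P)^{1/3}+k\sqrt c.$$

***Independent Products.*** Although the sliding windows overlap, a constant fraction of the layer is block diagonal.

**Lemma 11 (Convolution: Lower bound).** Every program for the layer has $D=\Omega(\lambda P+n^2c\Delta)$.

*Proof.* The first term counts fetches. For the second, let $m=\lceil k/2\rceil$. For each $\mathbf z\in[0,\lfloor n/k\rfloor-2]^2$, form an output group and an input group from all channels of the pixels

$$\mathbf q\in k\mathbf z+[0,m-1]^2,\qquad\mathbf p\in k\mathbf z+[m-1,2m-2]^2.$$

There are at least $n^2/(9k^2)$ such pairs of groups, of size $N=cm^2$.

Within a pair, $\mathbf p-\mathbf q\in[0,2m-2]^2\subseteq[0,k)^2$, so every entry of the Jacobian is a weight. Between different pairs, some coordinate of $\mathbf p-\mathbf q$ is shifted by a nonzero multiple of $k$, so the Jacobian is zero.

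The entry in row $(\mathbf q,j)$ and column $(\mathbf p,i)$ is $W_{\mathbf p-\mathbf q}[j,i]$. Order the weights by $(\mathbf v,i,j)$, the columns by $(\mathbf p,i)$, and the rows by $(-\mathbf q,j)$, all lexicographically. Entries then increase strictly along rows and columns. A weight occurs at most once for each $\mathbf q$. The matrix is therefore $m^2$-generic, and $N^2/\mu=c^2m^2\ge P/4$.

Apply Theorem 5 at the price $\min(\lambda,cm)\ge\lambda/2$. Lowering the price does not raise the cost. ∎

***Tiles and Rounds.*** For the upper bound we use the standard reduction of a convolution layer to one channel-mixing product per frequency [12, 13].

**Lemma 12 (Convolution: Upper bound).** Some program for the layer has $D=O((\lambda P+n^2c\Delta)\,c^\varepsilon\log n)$ under LRU.

*Proof.* Let $K$ be the power of two in $[2k,4k)$. A $k\times k$ *tile* of outputs depends on an input patch of side $2k-1$. Pad the patch to $K\times K$ and take the Fourier transform of each channel. At each of the $K^2$ frequencies, multiply the channel vector by a $c\times c$ matrix computed offline. The inverse transforms contain the tile.

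A round handles $g\times g$ tiles, where $g=\lfloor\Delta/(k\sqrt c)\rfloor\ge1$. Its arrays have $\Theta(g^2k^2c)=\Theta(\Delta^2)$ entries.

Use Lemma 7 with order $c$ and $\sigma=\max(1,\lambda/k)$, so that $\sigma\le\min(\lambda,c)$. Then

$$g^2\le2+2(\lambda/k)^{2/3}c^{1/3}\le4b,\qquad bc=O((\sigma c^2)^{2/3})=O(\Delta^2).$$

So four calls suffice at each frequency, and $F=O(\Delta^2)$. The transforms and the products take turns using the lowest addresses. The cost of a round has three parts.

- Copying to and from the round's arrays moves $O(\Delta^2)$ words at static cost $O(\Delta)$ each.
- The products, with their padding and fetches, cost $O(K^2\lambda c^{2+\varepsilon})=O(\Delta^3c^\varepsilon)$.
- A transform consists of two $K\times K$ products with matrices of literals. By (1), the $2g^2c$ transforms cost $O(g^2ck^3\log2k)=O(\Delta^3\log n)$.

By Lemma 6, a round costs $O(\Delta^3c^\varepsilon\log n)$, apart from reuses of inputs between rounds.

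To bound those reuses, pad with zeros so that the rounds form a square grid whose side is a power of two. There are $G=O(1+n^2c/\Delta^2)$ rounds. Run them in recursive quadrant order. Each input is read in at most four rounds.

Charge a reuse between two rounds to the smallest quadtree cell that contains both. If the cell has $4^i$ rounds, the reuse distance is $O(4^i\Delta^2)$. The pixel is read from two different quadrants, so it lies within distance $k$ of a midline of the cell. There are $O(2^igk\cdot kc)=O(2^i\Delta^2)$ such inputs. The cell is therefore charged $O(4^i\Delta^3)$, and each of the $O(\log n)$ levels is charged $O(G\Delta^3)$.

The total is $O(G\Delta^3c^\varepsilon\log n)$. Finally, $G\Delta^3=O(\Delta^3+n^2c\Delta)$, where $\Delta^3=O(\lambda P+k^3c^{1.5})$ and $k^3c^{1.5}\le n^2c\Delta$. ∎

Together, the two lemmas give the following.

**Theorem 13 (DMC of a Convolution Layer).** Let the weights be generic, $n\ge2k$, and $1\le\lambda\le ck$. For every $\varepsilon>0$, the least DMC of the layer is $\Omega(B)$ and $O(Bc^\varepsilon\log n)$, where

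$$B=\lambda c^2k^2+n^2\left(\lambda^{1/3}c^{5/3}k^{2/3}+c^{3/2}k\right).$$

***Convolution Variants.*** Spatial convolution, and im2col followed by a classical product, execute $\Omega(c^2k^2)$ instructions per pixel in any order. For $n\ge2k\sqrt c$, the optimum per pixel, up to $c^\varepsilon\log n$, is $c^2k$ at $\lambda=ck$. At $\lambda=1$ and $c\ge k^2$, it is $c^{5/3}k^{2/3}$.

Ding et al. regard Winograd's method, at its usual small sizes, as a saving in arithmetic only. When the kernel and the channel count grow, transform methods also save data movement.

### 3.4 Discussion

#### 3.4.1 Other Memory Geometries

The square root models a planar memory. Now let a reuse at distance $x$ cost $x^\beta$, where $0<\beta\le1$, and take $\lambda=1$. Let $A_\beta(d)$ be the infimum of $D/l$ over all $l$ and all programs that apply a generic $d\times d$ matrix to $l$ tokens.

The function $\omega(\gamma)-\gamma$ is continuous, nonincreasing, and equal to 2 at zero. So there is a unique $\gamma\ge0$ with

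$$\omega(\gamma)-\gamma=1+\beta(1+\gamma).\tag{2}$$

**Theorem 14 (General Geometry).** With $\gamma$ as in (2), $A_\beta(d)=d^{\,1+\beta(1+\gamma)+o(1)}$.

*Proof. Upper bound.* By (2), $\omega(\gamma)=(1+\beta)(1+\gamma)$. Put $a'=\lceil a^\gamma\rceil$, and choose $a$ so large that both $R=R(a,a,a')$ and $(aa')^{1+\beta}$ are at most $a^{\omega(\gamma)+\varepsilon}$.

Run `Apply` with this bilinear algorithm, $s=1$, and depth $\lceil\log_ad\rceil$. The static cost satisfies $T_i\le RT_{i-1}+O((aa')^{i(1+\beta)})$. Lemma 6 holds with $x^\beta$ in place of $\sqrt x$, by the same proof. A round thus handles at least $d^\gamma$ tokens at cost $O(d^{\omega(\gamma)+2\varepsilon})$.

*Lower bound.* Take $Z=\lceil d^{1+\gamma}\rceil$. If $Q\ge L/20$, then $D\ge ldZ^\beta/20$, as required.

Otherwise Lemma 3 applies. The program has at most $D$ instructions. So some window has $t$ local products, with $1\le t<88d^\gamma$, and at most $2tD/l$ instructions. We turn this window into a matrix multiplication algorithm.

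Let $m=\lceil d/2\rceil$. For each local product $j$, choose a set $I_j$ of $m$ rows completed in the window and a set $C_j$ of $m$ columns arriving in it. The corresponding Jacobian is $J=\bigoplus_jW[I_j,C_j]$.

The dataflow graph of the window has at most $4tD/l$ edges. Label each edge $e$ by its local partial derivative $\tau_e$. Each entry of $J$ is a sum, over paths, of products of labels.

In characteristic zero, each derivation $\partial/\partial W_{uv}$ of $\mathbb Q(W)$ extends to a derivation $\partial_{uv}$ of $\mathbb C$. For a complex $d\times d$ matrix $V$, let $\partial_V=\sum V_{uv}\partial_{uv}$. The product rule gives

$$\bigoplus_jV[I_j,C_j]=\partial_VJ=\sum_e(\partial_V\tau_e)\,g_eh_e^{\mathsf T}.$$

Here $h_e$ lists the path sums from the inputs to $e$, and $g_e$ lists those from $e$ to the outputs. These vectors do not depend on $V$, and $\partial_V\tau_e$ is linear in $V$. So the bilinear map $(V,(x_j))\mapsto(V[I_j,C_j]x_j)_j$ has rank at most $4tD/l$.

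Let $M$ be an $m\times d$ Vandermonde matrix with distinct nodes, and substitute $V=M^{\mathsf T}V'M$. Then $V[I_j,C_j]=M_{I_j}^{\mathsf T}V'M_{C_j}$, and both outer factors are invertible. Changing bases for each $j$ gives $R(m,m,t)\le4tD/l$.

Let $b=\lceil88d^\gamma\rceil$. Repeating the algorithm $\lceil b/t\rceil\le2b/t$ times gives $R(m,m,b)\le8bD/l$. But $R(m,m,b)\ge d^{\,\omega(\gamma)-o(1)}$. Hence $D/l\ge d^{\,\omega(\gamma)-\gamma-o(1)}$, and (2) completes the proof. ∎

By the Fact, the exponent is $1+2\beta/(1+\beta)$ for $1/3\le\beta\le1$. A three-dimensional memory therefore gives $d^{3/2+o(1)}$ per token. The same formula holds for all $0<\beta\le1$ if and only if square matrix multiplication has exponent 2.

The proof also shows why Theorem 9 needs fast multiplication. At $\beta=1/2$, the exponent is $5/3$ precisely because $\omega(1/3)=2$.

#### 3.4.2 Data Granularity

Deployed weights have few bits and are not generic. The $d^{5/3}$ lower bound does not depend on infinite precision.

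In a *Boolean program*, locations hold bits, and an instruction writes any Boolean function of at most two locations. The program may depend on the weights in any way, and there is no fetch charge. We return to the cost $\sqrt x$.

**Theorem 15 (One-Bit Weights).** For a $1-o(1)$ fraction of matrices $W\in\{0,1\}^{d\times d}$, the following holds for all $l$. Every Boolean program computing $Wx_1,\dots,Wx_l$ modulo 2 on bit vectors has $D=\Omega(ld^{5/3})$ under LRU.

The bound also applies to the integer products written in binary, since their last bits are the products modulo 2.

*Proof.* We need two properties of a random $W$.

First, a random $t\times t$ matrix over $\mathbb F_2$ has rank at most $r$ with probability at most $2^t2^{-(t-r)^2}$: choose $r$ spanning rows, and require the others to lie in their span. Take $t=\lceil d/4\rceil$ and $r=\lfloor d/5\rfloor$. A union bound over at most $4^d$ submatrices shows that $W$ is well mixed with probability $1-o(1)$.

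Second, let $m=\lceil d/2\rceil$ and fix any method of decoding bit strings into $m\times m$ matrices. The probability that some submatrix of $W$ has a description shorter than $m^2/2$ bits is at most $4^d2^{-m^2/2}=o(1)$.

Take $Z=\lceil d^{4/3}\rceil$. If $Q\ge L/20$, we are done, so assume $Q<L/20$.

Lemma 2(b) holds for rank over $\mathbb F_2$. Indeed, set to zero all inputs that have not arrived before $w$. The outputs completed in $w$ then take $2^{\mathrm{rank}}$ values and are determined by $r_w$ bits. The proof of Lemma 3 used only this property, the bound on $\sum r_w$, and well mixing. So at least $L/(88Z)$ windows have a local product.

Consider such a window, of cost $D_w$. Keep $m$ inputs and $m$ outputs of its local product that belong to the window, and set all other inputs to zero. The inherited bits become constants, and the window computes an $m\times m$ submatrix of $W$. Describe the window as follows.

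- For each instruction, record its truth table and which of the $m$ outputs, if any, it completes.
- For each first access within the window, record whether the location holds 0, 1, or one of the $m$ inputs, and which one.
- For each other access, record its LRU distance $x$ in a prefix code of length $O(\log2x)=O(\sqrt x)$.

LRU distances determine a trace up to the names of locations. So these $O(D_w+d\log d)$ bits determine the submatrix. By the second property, $D_w=\Omega(d^2)$. Summing over the windows gives $D=\Omega(ld\cdot d^2/Z)=\Omega(ld^{5/3})$. ∎

#### 3.4.3 Limits and an Open Question

Our programs are sequential and exact, and they do not branch on their inputs. As in [1], reading the instructions is free. Corollary 10 is only a lower bound for a whole transformer, since our upper bounds do not cover the attention scores.

The main gap is the factor $m^\varepsilon$ in Theorem 9. Lemma 4 uses a single cache size, whereas `Apply` pays at every level of its recursion. We do not know whether the optimum at $\lambda=1$ is $O(d^{5/3})$ per token or exceeds it by an unbounded factor.

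## 4 Related Work

Smith, Goldfarb, and Ding [2] derive the DMC of six matrix multiplication algorithms, and Ding et al. [1] extend the analysis to machine learning. Static cost is the hierarchical memory model of Aggarwal et al. [3], who give the bound (1).

Cutting an execution into segments goes back to Hong and Kung [10]. Later communication bounds cover Strassen-like algorithms [14], recomputation in Strassen's algorithm [15], the convolution loop nest [16], and nested bilinear algorithms [17]. Each fixes an algorithm or a class of algorithms. Theorem 5 fixes only the function.

Two ingredients of our lower bound are classical. One is the use of submatrix ranks to bound the flow across a cut, as in Valiant [18]. By itself it gives the $\sqrt N$ term of Theorem 5, or $d^{3/2}$ per token. The other is the use of transcendence degree against preprocessed coefficients, due to Motzkin and Belaga (see [20, Chapter 5]). Winograd [19] treats matrix-vector products with preprocessing. By itself this method gives the one-time cost $\lambda P$, which vanishes per token as $l$ grows.

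Our step is to use the first ingredient to force the second to apply again in every window. We know of no earlier bound above $d^{3/2}$ per token that allows arbitrary preprocessing, unit-price weights, and arbitrarily many tokens.

Coppersmith [22] first showed that $\omega(\gamma)=2$ for some $\gamma>0$. We use the recent bounds [6, 7, 8] as black boxes. The extraction of a bilinear algorithm in Theorem 14 is in the spirit of Strassen's elimination of divisions [21]. The counting in Theorem 15 follows Shannon's argument for circuit size, with reuse distances serving as the description.

## 5 Summary

For exact straight-line programs with generic, preprocessed weights, we have determined the DMC of dense layers up to a factor $m^{o(1)}$ and of convolution layers up to $c^{o(1)}\log n$. In a square layer with $P$ weights and fetch price $1\le\lambda\le\sqrt P$, the best possible amortized cost per activation is about $(\lambda P)^{1/3}$. The $d^3$ per token in the analysis of Ding et al. can thus be lowered to $\lambda^{1/3}d^{5/3+o(1)}$ and no further.
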